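# Growth Rates of Two Classes of Risk-sensitive Criteria for Finite-level Quantum Stochastic Systems: Small-risk Agreement and Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the time-ordered risk-sensitive criterion with the exponential moment of the integrated cost for exponentially ergodic finite-level quantum stochastic systems with vacuum inputs. Their long-term relation is governed by one determinant. Its nonvanishing is generic and expresses mean square stability of a classical equation built from commutators with the coupling operators. If the determinant is nonzero, then, for small risk-sensitivity parameters in an explicit disc, the exponential moment has an analytic growth rate, which agrees with the time-ordered rate to second order. In a smaller disc, this rate is obtained from eigenvalues of finite matrices by a geometrically convergent formula. Under the same condition, time averages of costs satisfy a Hoeffding inequality. Without the condition, we compute exactly the coefficient of $1/T$ in the tail probabilities of the stationary average over a time $T$. Whenever the determinant vanishes, this coefficient is positive for some cost, once a passive absorber is attached to the input. In a three-level example, the exponential moment grows at the worst-case rate for every positive risk-sensitivity parameter.

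## 1 Introduction

The exponential-of-integral criterion of classical risk-sensitive control [1, 2] has two useful features. It obeys a linear evolution equation, and it controls the tail distribution of the accumulated cost. For an ergodic finite Markov chain, these features together yield an eigenvalue formula for the growth rate, large deviations [3], and concentration bounds in terms of the relaxation time [4].

For quantum stochastic systems [5], the two features belong to different functionals. The criterion of James [6, 7] is built from a time-ordered exponential (TOE) and retains the linear evolution. The quadratic-exponential functional (QEF) of Vladimirov, Petersen and James [8, 9] is the moment-generating function of the integrated cost, and it retains the tail bounds. In [10], these authors related the two functionals for linear systems by a Lie-algebraic correspondence. They proposed to use such links for transferring properties between the criteria and for computing them in state space. The QEF growth rate has since been found for Gaussian processes [11] and computed in state space for stable oscillators [12]. To our knowledge, there is no general result on its existence for nonlinear systems. For finite-level systems, moment dynamics and mean square costs have been studied in [13, 14].

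Related results in quantum probability do not settle the question. The large deviation and concentration theorems of [15, 16] concern commuting measurement records. The asymptotic covariance of time integrals of system observables is computed in [17]. Exponential moments of noncommuting sums are treated for spin systems in [18, 19, 20], under locality assumptions in operator norm. However, a Heisenberg observable of an open system depends on the entire past of the input field, and ergodicity does not provide such locality.

The present paper studies the link between the two criteria for exponentially ergodic finite-level systems with vacuum inputs and identity scattering matrix. The answer depends on an explicit linear operator $\mathcal K$ on matrices.

If $\det\mathcal K\ne0$, then both transfers proposed in [10] can be carried out for small risk-sensitivity parameters. The QEF has an analytic growth rate, this rate is computed from finite-dimensional TOE-type equations, and the TOE rate yields tail bounds up to a cubic correction. The condition is also necessary for all costs to have analytic QEF rates which do not depend on the initial state.

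If $\det\mathcal K=0$, then the two criteria can disagree already at first order. The time average of a bounded observable can deviate from its mean with probability of order $1/T$, although the system relaxes exponentially fast. We find the coefficient of $1/T$ for every system in the class, started in its invariant state. We also show that such tails occur in every system with $\det\mathcal K=0$ after an absorber in its ground state is placed at the input. This modification does not change the reduced dynamics of the system.

Several ingredients have precedents. The condition on $\mathcal K$ is a continuous-time vacuum analogue of asymptotic completeness [21], whose description by extended transition operators is discussed in [22]. A related property in operator norm is forgetfulness [23]. The multi-copy equations below are of the type used for out-of-time-order correlations in [24]. Cluster expansions were applied to quantum large deviations in [18], and the extrapolation weights come from multi-product formulas [25].

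The remaining sections are arranged as follows. Sections 2 and 3 introduce the systems and the cost functionals. Section 4 defines $\mathcal K$ through a classical bilinear system. Section 5 proves the existence of the growth rates, and Section 6 computes the QEF rate in state space. Section 7 obtains the tail asymptotics and gives an example. Section 8 proves that the condition on $\mathcal K$ is necessary. Section 9 concludes.

## 2 Finite-level quantum stochastic systems

Let $d\ge2$ and $\mathcal M:=\mathbb C^{d\times d}$. The system has a Hamiltonian $H=H^\dagger\in\mathcal M$ and coupling operators $L_1,\dots,L_m\in\mathcal M$. The input fields are described by annihilation processes $\mathsf a_1,\dots,\mathsf a_m$ on a symmetric Fock space $\mathfrak F$ with vacuum vector $\Omega$. The only nonzero Ito products are $d\mathsf a_k\,d\mathsf a_k^\dagger=dt$. The unitary evolution on $\mathbb C^d\otimes\mathfrak F$ satisfies [5]

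$$
dU=\Big(G\,dt+\sum_k(L_k\,d\mathsf a_k^\dagger-L_k^\dagger\, d\mathsf a_k)\Big)U,\qquad G:=-iH-\tfrac12\sum_kL_k^\dagger L_k,\tag{2.1}
$$

with $U(0)=I$. It factorises as $U(t)=U(t,s)U(s)$. Here, $U(t,s)$ is a time shift of $U(t-s)$ and acts on the system and the field over $[s,t)$.

For $Y\in\mathcal M$, the process $j_t(Y):=U(t)^\dagger YU(t)$ obeys

$$
dj_t(Y)=j_t(\mathcal GY)\,dt+\sum_k\big(j_t(\delta_kY)\,d\mathsf a_k^\dagger+j_t(\delta_k^\sharp Y)\,d\mathsf a_k\big),\tag{2.2}
$$

where

$$
\mathcal GY:=G^\dagger Y+YG+\sum_kL_k^\dagger YL_k,\qquad \delta_kY:=[Y,L_k],\qquad \delta_k^\sharp Y:=[L_k^\dagger,Y].
$$

The initial state is the product of a density matrix $\rho_0$ and the vacuum. We write $\rho(Y):=\mathrm{Tr}(\rho Y)$. The partial expectation over the vacuum, with values in $\mathcal M$, is denoted by $\mathbf E_0$, and $\mathbf E:=\rho_0\circ\mathbf E_0$. In particular, $\mathbf E_0j_t=e^{t\mathcal G}$.

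Let $X_0=I,X_1,\dots,X_n$, with $n:=d^2-1$, be a Hermitian basis of $\mathcal M$ which is orthonormal for the normalised trace $\mathrm{tr}:=\frac1d\mathrm{Tr}$. Since $\mathcal G$ and $\delta_k$ annihilate $I$, they act on $\mathcal M/\mathbb CI$, with matrices

$$
A:=\big(\mathrm{tr}(X_a\,\mathcal GX_b)\big)_{1\le a,b\le n},\qquad B_k:=\big(\mathrm{tr}(X_a[X_b,L_k])\big)_{1\le a,b\le n}.\tag{2.3}
$$

*The real matrix $A$ is assumed to be Hurwitz.* Equivalently, there is a unique invariant state $\rho_*$, and $e^{t\mathcal G}Y\to\rho_*(Y)I$ exponentially fast for every $Y$.

## 3 Quantum risk-sensitive cost functionals

A *cost* is a Hermitian matrix $C\in\mathcal M$ with $\rho_*(C)=0$. We fix $c>0$ with $\|C\|\le c$ and put

$$
\psi(t):=j_t(C),\qquad\varphi(T):=\int_0^T\psi(t)\,dt .
$$

For $\theta\in\mathbb C$, the TOE $R_\theta$ is the solution of $\dot R_\theta=\frac\theta2\psi R_\theta$ with $R_\theta(0)=I$. The operator $\mathsf S_\theta:=R_{\bar\theta}^\dagger R_\theta$ is an entire function of $\theta$. The two criteria are

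$$
E_\theta(T):=\mathbf E\,\mathsf S_\theta(T),\qquad\Xi_\theta(T):=\mathbf E\,e^{\theta\varphi(T)}.\tag{3.1}
$$

Adding $\lambda I$ to $C$ multiplies both by $e^{\theta\lambda T}$, so centring loses no generality. Up to such a constant, every cost is the square of a self-adjoint system variable, and we keep the name QEF for $\Xi_\theta$. It is the moment-generating function of the spectral distribution of $\varphi(T)$, whose probabilities are denoted by $\mathbf P$.

The two criteria are the end members of the family

$$
E^{(N)}_\theta(T):=\mathbf E\big(\mathsf S_{\theta/N}(T)^N\big),\quad N=1,2,\dots,\qquad E_\theta^{(\infty)}:=\Xi_\theta.\tag{3.2}
$$

Every finite member has a state-space realisation. Indeed, the processes $R_{\bar z}^\dagger j_t(Y)R_z$ satisfy (2.2) with $\mathcal G$ replaced by $\mathcal G_zY:=\mathcal GY+\frac z2(CY+YC)$. By applying the Ito rule to a product of $N$ such processes and averaging, it follows that

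$$
E_\theta^{(N)}(T)=\rho_0\big(\pi\, e^{T\mathsf G_N(\theta)}I^{\otimes N}\big),\qquad
\mathsf G_N(\theta):=\sum_{a=1}^N\mathcal G_{\theta/N}^{(a)}+\sum_{a<b}\sum_k\delta_k^{\sharp(a)}\delta_k^{(b)}.\tag{3.3}
$$

The superscripts indicate the factors of $\mathcal M^{\otimes N}$, and $\pi(Y_1\otimes\dots\otimes Y_N):=Y_1\cdots Y_N$.

Zero is a simple dominant eigenvalue of $\mathsf G_1(0)=\mathcal G$. Hence, for small $\theta$, the TOE criterion always has an analytic growth rate, which is $O(\theta^2)$ and does not depend on $\rho_0$. The QEF needs an additional condition.

## 4 An auxiliary classical bilinear system

Let $\beta_1,\dots,\beta_m$ be independent standard real Wiener processes, with classical expectation $\mathbb E$. For $Y\in\mathcal M$, denote by $Y_t$ the solution of

$$
dY_t=\mathcal GY_t\,dt+\sum_k[Y_t,L_k]\,d\beta_k,\qquad Y_0=Y.\tag{4.1}
$$

**Lemma 4.1.** *Let $0\le u\le t$, and let $Z$ be a bounded operator acting on the system and the field over $[0,u)$. Then, for all $Y,Y'\in\mathcal M$,*

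$$
\mathbf E_0\big(j_t(Y)^\dagger Zj_t(Y')\big)=\mathbb E\,\mathbf E_0\big(j_u(Y_{t-u})^\dagger Zj_u(Y'_{t-u})\big).\tag{4.2}
$$

*Proof.* Both sides are sesquilinear forms $q_t(Y,Y')$ which coincide at $t=u$. By the quantum and classical Ito rules, respectively, both satisfy the linear equation $\dot q_t=\mathcal Dq_t$, where

$$
(\mathcal Dq)(Y,Y'):=q(\mathcal GY,Y')+q(Y,\mathcal GY')+\sum_kq(\delta_kY,\delta_kY').\tag{4.3}
$$

Hence they coincide for all $t\ge u$. ∎

For $u=0$ and $Z=I$, the lemma gives

$$
\mathbb E(Y_t^\dagger Y_t)=e^{t\mathcal G}(Y^\dagger Y),\tag{4.4}
$$

so the second moments of (4.1) are bounded. The coordinates $y_a:=\mathrm{tr}(X_aY_t)$, $1\le a\le n$, satisfy $dy=Ay\,dt+\sum_kB_ky\,d\beta_k$. Their second moments evolve with the generator

$$
\mathcal K(P):=AP+PA^{\rm T}+\sum_kB_kPB_k^*.\tag{4.5}
$$

Put $P(t):=e^{t\mathcal K}(I_n)$ and $|Y|_\circ^2:=\sum_{a=1}^n|\mathrm{tr}(X_aY)|^2$, so that $\mathrm{Tr}P(t)=\sum_{a=1}^n\mathbb E|(X_a)_t|_\circ^2$.

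**Lemma 4.2.** *The following are equivalent: $\det\mathcal K\ne0$; $\inf_t\mathrm{Tr}P(t)=0$; $\mathcal K$ is Hurwitz. For any $d\ge2$ and $m\ge1$, they hold for all parameters $(H,L_1,\dots,L_m)$ outside a proper real algebraic subset.*

*Proof.* If $\mathcal K$ is invertible, then $\int_0^TP(t)dt=\mathcal K^{-1}(P(T)-I_n)$ is bounded, so the infimum is zero. If $\mathrm{Tr}P(t)<1$, then positivity of $e^{t\mathcal K}$ gives $P(kt)\preceq(\mathrm{Tr}P(t))^kI_n$, so $\mathcal K$ is Hurwitz. A Hurwitz operator is invertible.

Since $\det\mathcal K$ is a polynomial in the real parameters, it remains to find one nonzero value. Take a basis $e_0,\dots,e_{d-1}$, let $L_1=\sum_{a=1}^{d-1}e_{a-1}e_a^*$, and let the other parameters vanish. With $e_d:=0$,

$$
\mathcal G(e_ae_b^*)=e_{a+1}e_{b+1}^*-\tfrac12(1_{a>0}+1_{b>0})e_ae_b^*,
$$

so $A$ is Hurwitz. The operator $\mathcal G$ preserves the degree $b-a$, whereas $\delta_1$ raises it by one. Therefore, $\mathcal K$ is block triangular and has the spectrum of $P\mapsto AP+PA^{\rm T}$. ∎

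For the oscillators of [10], the commutators of the system variables with the coupling operators are scalars. The analogues of $B_k$ vanish, and the condition reduces to the Hurwitz property.

For finite-level systems, the condition is strictly stronger. If $\sum_k[L_k,L_k^\dagger]=0$, then $\mathrm{tr}\,Y_t$ and $\mathbb E\,\mathrm{tr}(Y_t^\dagger Y_t)$ are constant, so that $\mathrm{Tr}P(t)=n$ and $\det\mathcal K=0$. An ergodic example is the driven dephasing qubit, with Pauli matrices $H=\sigma_x$ and $L_1=\sigma_z$.

When $\det\mathcal K\ne0$, we fix a *memory time* $\ell>0$ satisfying

$$
64\,d\,\mathrm{Tr}P(\ell)\le1.\tag{4.6}
$$

**Lemma 4.3.** *Let $D$ be a bounded operator on $\mathbb C^d\otimes\mathfrak K$, where $\mathfrak K$ is any auxiliary Hilbert space. Let $\Pi$ be the projection onto the vacuum of the field over $[0,\ell)$. Under (4.6), the operator $U(\ell)^\dagger DU(\ell)\Pi$ is within distance $\|D\|/8$ of an operator which acts trivially on $\mathbb C^d$.*

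*Proof.* Write $D=\sum_{a=0}^nX_a\otimes D_a$. The sum $\sum_aD_a^\dagger D_a$ is the normalised partial trace of $D^\dagger D$, so its norm is at most $\|D\|^2$.

Also write $j_\ell(X_a)\Pi=\sum_{b=0}^nX_b\otimes f_{ba}\Omega^*$, with Fock vectors $f_{ba}$. Apply Lemma 4.1 with $u=0$ and matrix units $Z$. It shows that the Gram matrix of the entries of $j_\ell(Y)\Omega$ is the second-moment matrix of the entries of $Y_\ell$. Hence, $\sum_{a,b\ge1}\|f_{ba}\|^2=\mathrm{Tr}P(\ell)$.

In $U(\ell)^\dagger DU(\ell)\Pi$, the terms with $a=0$ or $b=0$ act trivially on $\mathbb C^d$. The remainder is $\sum_{a\ge1}O_a\otimes D_a$, where $O_a:=\sum_{b\ge1}X_b\otimes f_{ba}\Omega^*$. The Hilbert–Schmidt norm gives $\|O_a\|^2\le d\sum_{b\ge1}\|f_{ba}\|^2$. By the Cauchy–Schwarz inequality, the norm of the remainder is at most $\sqrt{d\,\mathrm{Tr}P(\ell)}\,\|D\|$. ∎

## 5 Growth rates under mean square stability

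Lemma 4.3 provides decay only across intervals where the field is in the vacuum. In a product of the operators $\psi(t)$, each factor disturbs the vacuum seen by the later factors. The expansion below therefore charges each factor only for the intervals which it is the first to disturb.

**Theorem 5.1.** *Suppose $\det\mathcal K\ne0$, and let $\theta_0:=1/(1000\,c\,\ell)$. For each $N\in\{1,2,\dots,\infty\}$, there is an analytic function $\Upsilon_N$ on the disc $|\theta|<\theta_0$, independent of $\rho_0$, such that $\Upsilon_N(0)=0$ and*

$$
|\Upsilon_N(\theta)|\le\frac1{4\ell},\qquad\frac15\le\big|e^{-T\Upsilon_N(\theta)}E^{(N)}_\theta(T)\big|\le3\quad\text{for all }T\ge3\ell.\tag{5.1}
$$

*Proof. Step 1: truncation.* Write $T=\tau+p\ell$, with $0\le\tau<\ell$ and an integer $p\ge3$. Cell $0$ consists of the system and the field over $[0,\tau)$. For $x=1,\dots,p$, cell $x$ is the field over $[t_x,t_x+\ell)$, where $t_x:=\tau+(x-1)\ell$. The initial state is a product over the cells.

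Let $t$ belong to the time interval of cell $y$. For $1\le x\le y$, put $C_x:=U(t,t_x)^\dagger CU(t,t_x)$, and let $\psi_x(t)$ be its normalised partial trace over the system. Also put $\psi_0(t):=\psi(t)$ and $\psi_{y+1}(t):=0$. Then

$$
\psi(t)=\sum_{x=0}^y\Delta_x(t),\qquad\Delta_x(t):=\psi_x(t)-\psi_{x+1}(t),\tag{5.2}
$$

and $\Delta_x(t)$ acts only on the cells of the integer interval $[x,y]$.

We claim that if $0\le x'<x\le y+1$, and $\Pi$ is the product of the vacuum projections of $r$ of the cells $x,\dots,y-1$, then

$$
\|(\psi_{x'}(t)-\psi_x(t))\Pi\|\le2c\,8^{-r}.\tag{5.3}
$$

This is obvious for $r=0$. Otherwise, start from $C_y$, which is within distance $c$ of zero, and pass successively to $C_{y-1},\dots,C_x$. Each passage is a conjugation by a unitary on the system and one new cell. It preserves norms and fixes all operators on the later cells. If the new cell is one of the $r$ chosen cells, multiply on the right by its vacuum projection and apply Lemma 4.3 to the current error.

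Thus $\|C_x\Pi-Z\|\le c8^{-r}$ for some $Z$ acting only on the cells $[x,y]$. Both $\psi_x(t)\Pi$ and $\psi_{x'}(t)\Pi$ are obtained from $C_x\Pi$ by unitary conjugations and normalised partial traces which fix $Z$. These operations are contractions, and (5.3) follows.

*Step 2: expansion.* We order the points $(t,u)$ of $[0,T]\times[0,1]$, up to null sets. For $N=\infty$, they are ordered by $u$. For finite $N$, divide $[0,1]$ into $2N$ equal strips and order the points first by strip. Within a strip, order them by increasing $t$ if the strip is odd, and by decreasing $t$ if it is even. The Dyson series of the factors in (3.2) give

$$
E^{(N)}_\theta(T)=\sum_{k\ge0}\frac{\theta^k}{k!}\int_{([0,T]\times[0,1])^k}\mathbf E\prod_{i=1}^k\psi(t^i)\ \prod_{i=1}^kdt^i\,du^i,\tag{5.4}
$$

where the operators are arranged from left to right in the order of their points $(t^i,u^i)$.

Substitute (5.2) into (5.4). The resulting series converges absolutely for fixed $T$. Each term has factors $\Delta_{x_i}(t^i)$, with $t^i$ in cell $y_i$. For $S\subset[0,p]$, let $w(S)$ collect the terms with $\bigcup_i[x_i,y_i]=S$. Then $w(\emptyset)=1$ and $E_\theta^{(N)}(T)=\sum_Sw(S)$.

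Each interval $[x_i,y_i]$ lies in one maximal interval of $S$. Operators on disjoint sets of cells commute, and their expectations factorise. By distributing the $k$ points among the maximal intervals with multinomial coefficients, it follows that $w(S)$ is the product of the weights of these intervals.

*Step 3: estimate of the weights.* Let $|S|=s\ge1$. Fix the points, and number the factors from right to left. Put $S_0:=\emptyset$, $S_i:=S_{i-1}\cup[x_i,y_i]$ and $r_i:=|S_i\setminus S_{i-1}|$.

Given $S_{i-1}$ and $r_i$, the admissible values of $x_i$, if any, form an interval $[x',x'']$. All of them produce the same set $S_i$. Hence the sequence $r_1,\dots,r_k$ determines $S_1,\dots,S_k$. For a fixed sequence, the sum over $x_i$ telescopes to $\psi_{x'}(t^i)-\psi_{x''+1}(t^i)$, which acts within $S_i$.

Apply these summed factors successively to a vector of the form $v\otimes\Omega$. The $i$th factor meets a vector which is in the vacuum in all cells $x\ge1$ outside $S_{i-1}$. At least $r_i-2$ of these cells lie in $[x''+1,y_i-1]$. By (5.3), the factor multiplies the norm by at most $2c\,8^{-(r_i-2)_+}$.

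Now, $r_1+\dots+r_k=s$, each point ranges over a set of measure at most $s\ell$, and $\sum_{r\ge0}4^r8^{-(r-2)_+}=37$. Therefore,

$$
|w(S)|\le4^{-s}\sum_{k\ge1}\frac{(74\,c\,\ell\,|\theta|\,s)^k}{k!}\le4^{-s}(e^{0.074s}-1).\tag{5.5}
$$

*Step 4: summation.* Let $w_s$ be the weight of an interval of $s$ cells which does not contain cell $0$. It does not depend on the position of the interval, nor on $\tau$, $p$ or $\rho_0$. Let $\widetilde w_s:=w([0,s-1])$, which does not depend on $p\ge s-1$. Put $w_0=\widetilde w_0:=1$, and let $W(\zeta)$, $\widetilde W(\zeta)$ be the generating functions of the two sequences. By (5.5), they are jointly analytic in $\zeta$ and $\theta$, and

$$
|W(\zeta)-1|,\ |\widetilde W(\zeta)-1|\le\frac{e^{0.074}}{2-e^{0.074}}-1<\frac15,\qquad|\zeta|\le2.\tag{5.6}
$$

After an unoccupied cell $p+1$ is appended, a set $S$ becomes a sequence of runs, possibly empty, each followed by one unoccupied cell. Consequently, $E^{(N)}_\theta(T)$ is the coefficient of $\zeta^{p+1}$ in $\widetilde W(\zeta)/(1-\zeta W(\zeta))$.

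On $|\zeta|=2$, we have $|\zeta(W-1)|\le\frac25$ and $|1-\zeta|\ge1$. By Rouché's theorem, $1-\zeta W$ has exactly one zero $\zeta_*$ in $|\zeta|<2$. It is simple and analytic in $\theta$. Since $1/\zeta_*=W(\zeta_*)$, we have $\frac56\le|\zeta_*|\le\frac54$. Define

$$
\Upsilon_N(\theta):=\ell^{-1}\ln W(\zeta_*),
$$

so that $\Upsilon_N(0)=0$ and $\ell|\Upsilon_N|\le\ln\frac54<\frac14$.

The generating function is bounded by $2$ on $|\zeta|=2$. The residue theorem therefore gives

$$
\left|\zeta_*^{p+1}E_\theta^{(N)}(T)-\frac{\widetilde W(\zeta_*)}{1+\zeta_*^2W'(\zeta_*)}\right|\le2\Big(\frac58\Big)^{p+1}<0.31 .
$$

Cauchy's estimate and (5.6) yield $|\zeta_*^2W'(\zeta_*)|\le\frac{25}{16}\cdot\frac4{15}=\frac5{12}$. The modulus of the fraction thus lies in $[\frac{48}{85},\frac{72}{35}]$, and $0.25\le|\zeta_*^{p+1}E_\theta^{(N)}(T)|\le2.4$. Finally, $|e^{-T\Upsilon_N}|=|\zeta_*|^{T/\ell}$ differs from $|\zeta_*|^{p+1}$ by a factor in $[\frac45,\frac65]$. This proves (5.1). ∎

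By (5.1), the functionals have no zeros in the disc. Take the branch of the logarithm which vanishes at $\theta=0$. The Borel–Carathéodory inequality gives

$$
\big|\ln E^{(N)}_\theta(T)-T\Upsilon_N(\theta)\big|\le\frac{2|\theta|\ln3}{\theta_0-|\theta|},\qquad T\ge3\ell.\tag{5.7}
$$

Thus $\Upsilon_N$ is the growth rate, and the convergence is locally uniform together with all derivatives in $\theta$.

**Corollary 5.2.** *Suppose $\det\mathcal K\ne0$. Then, for every initial state, all $x>0$ and all $T\ge3\ell$,*

$$
\mathbf P(\varphi(T)\ge xT)\le3\exp\Big(-\frac{Tx^2}{10^6c^2\ell}\Big).\tag{5.8}
$$

*If also $\Upsilon_\infty''(0)>0$ and $x=\Upsilon_\infty'(\theta)$ with $0<\theta<\theta_0$, then $\frac1T\ln\mathbf P(\varphi(T)\ge xT)\to\Upsilon_\infty(\theta)-\theta x$.*

*Proof.* Since $\mathbf E\varphi(T)$ is bounded, $\Upsilon_\infty'(0)=0$. The Schwarz lemma gives $|\Upsilon_\infty(\theta)|\le|\theta|^2/(4\ell\theta_0^2)$. For $x\le c$, apply Markov's inequality and (5.1) with $\theta=2\ell\theta_0^2x<\theta_0$. For $x>c$, the probability vanishes.

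In the second assertion, the upper bound is again Markov's inequality. The function $\Upsilon_\infty$ is convex, analytic and nonlinear, so it is strictly convex. Tilt the distribution by $e^{\theta'\varphi(T)}$, with $\theta<\theta'<\theta_0$. By (5.7), the tilted mean of $\varphi(T)/T$ tends to $\Upsilon_\infty'(\theta')>x$, and its variance tends to zero. This gives the lower bound $\Upsilon_\infty(\theta')-\theta'\Upsilon_\infty'(\theta')$, and it remains to let $\theta'\downarrow\theta$. ∎

The numerical constants have not been optimised.

## 6 State-space computation of the QEF rate

The correspondence in [10] represents $\mathsf S_\theta$ as a single exponential. We need only the parity of its logarithm. The uniformity of Theorem 5.1 in $N$ then carries this finite-horizon information over to the growth rates.

**Theorem 6.1.** *Suppose $\det\mathcal K\ne0$, and let $\theta$ be real, with $|\theta|<\theta_0$. For finite $N$, the rate $\Upsilon_N(\theta)$ is an eigenvalue of the matrix $\mathsf G_N(\theta)$ of order $d^{2N}$. It is the largest real pole of $s\mapsto\rho_0(\pi(s-\mathsf G_N(\theta))^{-1}I^{\otimes N})$. Moreover, for every $M\ge1$,*

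$$
\left|\Upsilon_\infty(\theta)-\sum_{N=1}^M\frac{2(-1)^{M-N}N^{2M}}{(M-N)!\,(M+N)!}\,\Upsilon_N(\theta)\right|\le\frac{e^{2M}}{4\ell}\Big(\frac{|\theta|}{\theta_0}\Big)^{2M+1}.\tag{6.1}
$$

*In particular, the sums converge geometrically to the QEF rate if $|\theta|<\theta_0/e$.*

*Proof.* By (3.3), the rational function in the statement is the Laplace transform of the positive function $E^{(N)}_\theta$. By (5.1), this transform converges for $s>\Upsilon_N(\theta)$ and tends to infinity as $s\downarrow\Upsilon_N(\theta)$. This proves the first assertion.

The differential equation for $R_z$ shows that $R_{\bar z}^\dagger=R_{-z}^{-1}$, and hence $\mathsf S_{-z}=\mathsf S_z^{-1}$. For fixed $T$ and small $z$, the logarithm of $\mathsf S_z$ is therefore odd:

$$
\ln\mathsf S_z=z\,h(z^2),\qquad h(0)=\varphi(T),
$$

with an analytic operator-valued function $h$. Thus $E_\theta^{(N)}(T)=\mathbf E\exp(\theta h(\theta^2/N^2))$ near $\theta=0$, including for $N=\infty$. It follows that the coefficient of $\theta^k$ in $\ln E_\theta^{(N)}(T)$ is a polynomial in $N^{-2}$ of degree at most $(k-1)/2$.

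The weights in (6.1) are $a_N=\prod_{1\le j\le M,\,j\ne N}N^2/(N^2-j^2)$. These are the Lagrange weights for evaluating a polynomial of degree less than $M$ at $0$ from its values at $1,2^{-2},\dots,M^{-2}$. Hence the Taylor coefficients of $\ln\Xi_\theta-\sum_Na_N\ln E_\theta^{(N)}$ vanish up to order $2M$. By (5.7), the same holds for $\Upsilon_\infty-\sum_Na_N\Upsilon_N$. Also,

$$
\sum_{N=1}^M|a_N|\le\frac{2M^{2M}}{(2M)!}\sum_{N=1}^M\binom{2M}{M+N}\le\frac{(2M)^{2M}}{(2M)!}\le e^{2M}-1 .
$$

The difference of the rates is thus bounded by $e^{2M}/(4\ell)$ on the disc, and the Schwarz lemma gives (6.1). ∎

For $M=1$, the theorem shows that the rates of the two criteria differ by at most $\frac2\ell(|\theta|/\theta_0)^3$. The TOE criterion therefore acquires a tail bound:

$$
\mathbf P(\varphi(T)\ge xT)\le3\exp\Big(T\Big(\Upsilon_1(\theta)-\theta x+\frac{2\theta^3}{\ell\theta_0^3}\Big)\Big),\qquad0\le\theta<\theta_0,\quad T\ge3\ell.\tag{6.2}
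$$

For a fixed system and a fixed $|\theta|<\theta_0/e$, accuracy $\varepsilon$ in (6.1) requires matrices of order polynomial in $1/\varepsilon$.

The constants $c$ and $\ell$ can be chosen uniformly over a compact family of closed-loop systems and costs with $\det\mathcal K\ne0$. Over such a family, a minimiser of the finite sum in (6.1), with the mean cost restored, minimises the QEF rate to within twice the error bound.

## 7 Tail asymptotics without mean square stability

In this section, only the Hurwitz property of $A$ is assumed. Put

$$
\Gamma:=\int_0^\infty e^{t\mathcal G}C\,dt,\qquad F_k:=\delta_k\Gamma,\qquad\sigma^2:=\sum_k\rho_*(F_k^\dagger F_k).
$$

The number $\sigma^2$ is the asymptotic variance, as in [17]. Since $\mathcal G\Gamma=-C$, equation (2.2) shows that $\varphi$ differs by a bounded operator from the martingale

$$
\mu(t):=\varphi(t)+j_t(\Gamma)-\Gamma=\sum_k\int_0^t\big(j_s(F_k)\,d\mathsf a_k^\dagger+j_s(F_k)^\dagger d\mathsf a_k\big).\tag{7.1}
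$$

The second moments of (4.1) evolve by a bounded finite-dimensional semigroup, so their time averages converge. Hence there are finitely many matrices $K_i$ such that, for every sesquilinear form $q$,

$$
\lim_{T\to\infty}\frac1T\int_0^T\sum_k\mathbb E\,q\big((F_k)_t,(F_k)_t\big)\,dt=\sum_iq(K_i,K_i).\tag{7.2}
$$

By (4.4), $\sum_iK_i^\dagger K_i=\sigma^2I$. Let $Z$ be as in Lemma 4.1. That lemma and the Ito isometry give

$$
\frac{\mathbf E_0\big((\mu(t)-\mu(u))Z(\mu(t)-\mu(u))\big)}{t-u}=\sum_i\mathbf E_0\big(j_u(K_i)^\dagger Zj_u(K_i)\big)+o(1)\|Z\|\tag{7.3}
$$

as $t-u\to\infty$, uniformly in $u$ and $Z$.

Let $\mathcal H$ be the quotient of $\mathcal M$ by the null space of the form $\langle Y,Y'\rangle:=\rho_*(Y^\dagger Y')$. By (4.4), this form is annihilated by $\mathcal D$. If $Y$ is null, then (4.3) with $Y'=Y$ shows that all $\delta_kY$ are null. With arbitrary $Y'$, it then shows that $\mathcal GY$ is null. Thus $\mathcal G$, $\delta_k$ and (4.1) pass to $\mathcal H$.

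On identifying forms with operators on $\mathcal H$, we have

$$
\mathcal D(Q)=\mathcal G^*Q+Q\mathcal G+\sum_k\delta_k^*Q\delta_k,\qquad\mathcal G^*+\mathcal G+\sum_k\delta_k^*\delta_k=0.\tag{7.4}
$$

The semigroup $\mathcal T_t:=e^{t\mathcal D}$ satisfies $\langle Y,\mathcal T_t(Q)Y'\rangle=\mathbb E\langle Y_t,QY'_t\rangle$.

Call an operator $\omega\succeq0$ *stationary* if

$$
\mathcal G\omega+\omega\mathcal G^*+\sum_k\delta_k\omega\delta_k^*=0.\tag{7.5}
$$

The range of such an operator is invariant under $\mathcal G$ and all $\delta_k$. Indeed, if $\omega z=0$, then the quadratic form of (7.5) at $z$ gives $\omega\delta_k^*z=0$, and then (7.5) gives $\omega\mathcal G^*z=0$. This argument also applies on $\mathcal M$ with the trace inner product. Since the limit in (7.2) is a stationary second moment, the span of the $K_i$ in $\mathcal M$ is invariant as well.

The cost $C$ acts on $\mathcal H$ by left multiplication as a Hermitian operator. We associate with it the operators

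$$
\omega:=\sum_iK_i\langle K_i,\cdot\rangle,\qquad V:=\lim_{T\to\infty}\frac1T\int_0^T\mathcal T_t(C)\,dt\tag{7.6}
$$

on $\mathcal H$. Here, $\omega$ is stationary with trace $\sigma^2$, while $V$ is Hermitian, $\|V\|\le c$ and $\mathcal D(V)=0$. Both are computed by finite-dimensional linear algebra.

Let $\xi$ be the tensor product of a purification of $\rho_*$ with $\Omega$. Then $J_tY:=j_t(Y)\xi$ defines an isometry on $\mathcal H$. The next lemma shows that on the vectors $J_tY$, the time average of the cost can have a limit different from its mean.

**Lemma 7.1.** *If $Y$ lies in the range of a stationary operator on $\mathcal H$, then, for every polynomial $g$,*

$$
\|g(\varphi(t)/t)J_tY-J_t\,g(V)Y\|\to0\quad\text{as }t\to\infty.\tag{7.7}
$$

*Proof.* Let $\omega'$ be stationary, with range $\mathcal R$. We begin with a standard fixed-point argument (cf. [26]). From (7.4) and $\mathcal D(V)=0$, it follows that

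$$
\mathcal D(V^2)=\sum_k[V,\delta_k]^*[V,\delta_k].
$$

The trace of this operator against $\omega'$ is zero, so $[V,\delta_k]$ vanishes on $\mathcal R$. Then, for $Y\in\mathcal R$, (7.4) gives $0=\mathcal D(V)Y=[V,\mathcal G]Y$. Therefore, $(VY)_t=VY_t$ for $Y\in\mathcal R$, and $V\omega'V$ is stationary, with range $V\mathcal R$. Since $\|\varphi(t)/t\|\le c$, induction on the degree reduces (7.7) to $g(x)=x$.

We have $\psi(u)J_u=J_uC$. For $s\le u\le t$, Lemma 4.1 thus yields

$$
J_t^*\psi(u)J_t=\mathcal T_{t-u}(C),\qquad J_t^*\psi(s)\psi(u)J_t=\mathcal T_{t-u}\big(\mathcal T_{u-s}(C)\,C\big).
$$

The first identity implies that $J_t^*\varphi(t)J_t/t\to V$. In the second, we use $\int_0^u\mathcal T_s(C)ds=uV+o(u)$ and $(VY)_s=VY_s$ to obtain

$$
\|\varphi(t)J_tY\|^2=2\,\mathrm{Re}\int_0^tu\,\langle VY,\mathcal T_{t-u}(C)Y\rangle\,du+o(t^2)=t^2\|VY\|^2+o(t^2).
$$

Expanding the square of the norm in (7.7) completes the proof. ∎

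**Theorem 7.2.** *Suppose $A$ is Hurwitz and $\rho_0=\rho_*$. Let $v_\alpha$ be the distinct eigenvalues of $V$, and let $\gamma_\alpha\ge0$ be the traces of $\omega$ against the corresponding spectral projections. Then, for every $x>0$,*

$$
\lim_{T\to\infty}T\,\mathbf P(\varphi(T)\ge xT)=\sum_{\alpha:\ v_\alpha>x}\frac{\gamma_\alpha}{v_\alpha}\Big(\frac1x-\frac1{v_\alpha}\Big).\tag{7.8}
$$

*Proof.* Consider the measures $\nu_T(dy):=Ty^2\,\mathbf P(\varphi(T)/T\in dy)$ on $[-c,c]$. Since $\|\mu(T)\xi\|^2=\sigma^2T$, it follows from (7.1) that, for any polynomial $g$,

$$
\int g\,d\nu_T=\frac1T\big\langle\mu(T)\xi,\ g(\varphi(T)/T)\mu(T)\xi\big\rangle+o(1).\tag{7.9}
$$

Fix an integer $p\ge1$, and put $u_a:=aT/p$ and $\eta_a:=T^{-1/2}(\mu(u_{a+1})-\mu(u_a))\xi$ for $0\le a<p$. The vector $\eta_a$ has squared norm $\sigma^2/p$ and is in the vacuum after time $u_{a+1}$. It is orthogonal to every vector which is in the vacuum after time $u_a$.

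The operator $\varphi(u)$ preserves the subspace of vectors which are in the vacuum after time $u$. On this subspace, $\varphi(T)-\varphi(u)$ has norm $O(\sqrt T)$. Indeed, it is a time shift of $\varphi(T-u)$, conjugated by $U(u)$, and $\|\mathbf E_0\varphi(t)^2\|=O(1+t)$ by (7.1). Hence,

$$
g(\varphi(T)/T)\eta_a=g(\varphi(u_{a+1})/T)\eta_a+O(T^{-1/2}).
$$

The first vector on the right is orthogonal to $\eta_b$ for $b>a$. The same applies to the conjugate polynomial, so all cross terms in (7.9) vanish in the limit.

In the $a$th diagonal term, replacing $\varphi(u_{a+1})$ by $\varphi(u_a)$ causes an error $O(p^{-2})$. By (7.3) and Lemma 7.1,

$$
\langle\eta_a,g(\varphi(u_a)/T)\eta_a\rangle\to\frac1p\,\mathrm{Tr}\big(\omega\,g(\tfrac apV)\big),
$$

the case $a=0$ being immediate. By summing over $a$ and then letting $p\to\infty$, we obtain

$$
\int g\,d\nu_T\to\sum_\alpha\gamma_\alpha\int_0^1g(uv_\alpha)\,du .
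$$

Thus $\nu_T$ converges weakly to a measure which has no atoms away from zero. Integration of the bounded function $y^{-2}1_{y\ge x}$ gives (7.8). ∎

Consequently, if $v_\alpha>0$ and $\gamma_\alpha>0$, then

$$
\liminf_{T\to\infty}\frac1T\ln\Xi_\theta(T)\ge\theta v_\alpha\qquad\text{for all }\theta>0,\tag{7.10}
$$

whereas the TOE rate is $O(\theta^2)$. The discrepancy can be as large as the norm of the cost allows.

**Example 7.3.** Let $d=3$ and $m=1$. In the basis $e_0,e_1,e_2$, take

$$
H=\frac12\begin{bmatrix}0&0&0\\0&0&-i\\0&i&0\end{bmatrix},\quad
L=\begin{bmatrix}0&1&0\\0&0&0\\0&1&1\end{bmatrix},\quad
C=\begin{bmatrix}0&1&0\\1&0&0\\0&0&1\end{bmatrix},\quad\text{so that}\quad
G=-\begin{bmatrix}0&0&0\\0&1&1\\0&0&\frac12\end{bmatrix}.
$$

The master equation $\dot\rho=G\rho+\rho G^\dagger+L\rho L^\dagger$ gives

$$
\dot\rho_{11}=-2\rho_{11}-2\,\mathrm{Re}\rho_{12},\qquad\dot\rho_{12}=-\tfrac32\rho_{12}-\rho_{22},\qquad\dot\rho_{22}=\rho_{11}+2\,\mathrm{Re}\rho_{12}.
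$$

The characteristic polynomial for $(\rho_{11},\mathrm{Re}\rho_{12},\rho_{22})$ is $s^3+\frac72s^2+5s+2$, which is Hurwitz. Every state therefore converges to $\rho_*=e_0e_0^*$. Hence $A$ is Hurwitz, and $\rho_*(C)=0$.

The map $Y\mapsto Ye_0$ identifies $\mathcal H$ with $\mathbb C^3$, the operator $\mathcal G$ with $G^\dagger$, and $\delta_1$ with $-L$. Solving $G^\dagger\Gamma e_0=-e_1$ gives $\Gamma e_0=e_1-2e_2$, and so $F_1e_0=e_2-e_0$. Under (4.1), the vector $e_0$ is constant, while $e_2$ is multiplied by $e^{-t-\beta_1(t)}$. This factor has mean $e^{-t/2}$ and second moment $1$. Thus $\omega=e_0e_0^*+e_2e_2^*$.

Furthermore, $\langle e_2,Ve_2\rangle=1$ and $\|V\|\le1$, so that $Ve_2=e_2$. Also, $\mathcal T_t(C)e_0=e^{tG}e_1\to0$, so that $Ve_0=0$. In the invariant state, Theorem 7.2 and the bound $\|\varphi(T)\|\le T$ give

$$
\lim_{T\to\infty}T\,\mathbf P(\varphi(T)\ge xT)=\frac1x-1\quad(0<x<1),\qquad\lim_{T\to\infty}\frac1T\ln\Xi_\theta(T)=\theta\quad(\theta>0).\tag{7.11}
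$$

This system exponentially stabilises a pure state, and the cost has zero mean. Nevertheless, for every $\theta>0$, the QEF grows at the same rate as if the cost were always at its maximum. In particular, the memory time $\ell$ in (5.8) cannot be replaced by the relaxation time of $A$.

## 8 Necessity of the stability condition

We will show that heavy tails can be produced in every system with $\det\mathcal K=0$. Let an *absorber* have the orthonormal basis $f_0,\dots,f_m$, zero Hamiltonian and coupling operators $\mathsf s_k:=f_0f_k^*$. Put $\Lambda:=I-f_0f_0^*$. Let the input fields pass through the absorber before they reach the system. The series product [27] describes this *extended system* by

$$
\widehat L_k=L_k\otimes I+I\otimes\mathsf s_k,\qquad\widehat G=G\otimes I-\tfrac12I\otimes\Lambda-\sum_kL_k^\dagger\otimes\mathsf s_k.\tag{8.1}
$$

Direct substitution gives $\widehat{\mathcal G}(I\otimes\Lambda)=-I\otimes\Lambda$, so the absorber decays to its ground state $f_0$. States of the form $\rho\otimes f_0f_0^*$ evolve exactly as in the original system. Hence every state converges to $\rho_*\otimes f_0f_0^*$, and $\widehat A$ is Hurwitz.

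By identifying the class of $Y\otimes f_jf_0^*$ with $Y\otimes f_j$, we obtain $\widehat{\mathcal H}=\mathcal H\otimes\mathbb C^{m+1}$. On this space,

$$
\widehat{\mathcal G}=\mathcal G\otimes I-\tfrac12I\otimes\Lambda+\sum_k\delta_k\otimes\mathsf s_k^\dagger,\qquad\widehat\delta_k=\delta_k\otimes I-I\otimes\mathsf s_k.\tag{8.2}
$$

When (8.2) is substituted into (7.4), the cross terms cancel, and

$$
\widehat{\mathcal D}(Q\otimes I)=\mathcal D(Q)\otimes I.\tag{8.3}
$$

**Lemma 8.1.** *Suppose $A$ is Hurwitz and $\det\mathcal K=0$. Then there is an operator $Q\succeq0$ on $\mathcal H$ with $\mathcal D(Q)=0$ such that:*

*(a) $Q$ vanishes on every $\mathcal G$-invariant subspace which is annihilated by all $\delta_k$;*

*(b) for some cost $C$, the operator $\omega$ in (7.6) satisfies $\mathrm{Tr}(\omega Q)>0$.*

*Proof.* The quadratic form $q(Y):=\lim_{T\to\infty}\frac1T\int_0^T\mathbb E|Y_t|_\circ^2dt$ is annihilated by $\mathcal D$, and $q(I)=0$. It is nonzero by Lemma 4.2. By (4.4), $q(Y)\le\rho_*(Y^\dagger Y)$, so that $q(Y)=\langle Y,QY\rangle$ for an operator $Q$ on $\mathcal H$.

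By (4.3), $\frac d{dt}q(e^{t\mathcal G}Y)=-\sum_kq(\delta_ke^{t\mathcal G}Y)$. Since $e^{t\mathcal G}Y$ tends to a multiple of $I$,

$$
q(Y)=\sum_k\int_0^\infty q(\delta_ke^{t\mathcal G}Y)\,dt .
$$

This proves (a). It also shows that $q(\delta_k\Gamma)>0$ for some $k$ and some $\Gamma\in\mathcal M$. By taking a real or imaginary part and subtracting a scalar, we can make $\Gamma$ Hermitian, with $\rho_*(\Gamma)=0$. For the cost $C:=-\mathcal G\Gamma$, (7.2) gives $\mathrm{Tr}(\omega Q)=\sum_kq(F_k)>0$. ∎

**Theorem 8.2.** *Suppose $A$ is Hurwitz. Then the following are equivalent.*

*(i) $\det\mathcal K\ne0$.*

*(ii) For every cost, there is a complex disc about $\theta=0$ on which $\Xi_\theta(T)\ne0$ for large $T$, and $\frac1T\ln\Xi_\theta(T)$ converges locally uniformly to a limit which does not depend on $\rho_0$.*

*(iii) For the extended system in its invariant state, $\mathbf P(\varphi(T)\ge xT)$ decays exponentially in $T$ for every cost and every $x>0$.*

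*(iv) The probabilities in (iii) are $o(1/T)$ for every cost and every $x>0$.*

*Proof.* The implication (i)⇒(ii) is (5.7), and (iii)⇒(iv) is trivial.

(ii)⇒(i). Put $\mathsf m_k(T):=\mathbf E_0\varphi(T)^k$ and $\Phi(D):=\sum_iK_i^\dagger DK_i$ for $D\in\mathcal M$. By (7.1) and (7.3), $\mathbf E_0(\varphi(T)D\varphi(T))=T\Phi(D)+o(T)$. In particular, $\mathsf m_2(T)=\sigma^2TI+o(T)$. Also, $\mathsf m_1(T)\to\Gamma$.

Split the triple integral for $\mathsf m_3$ according to which of the three factors has the earliest time $s$. The factorisation of $U$ gives

$$
\mathsf m_3(T)=\int_0^Te^{s\mathcal G}\mathsf h(T-s)\,ds,\qquad\mathsf h(t):=C\mathsf m_2(t)+\mathbf E_0(\varphi(t)C\varphi(t))+\mathsf m_2(t)C.
$$

Here, $\mathsf h(t)=tD+o(t)$, with $D:=2\sigma^2C+\Phi(C)$.

Let $\kappa(\rho_0,T)$ be the third cumulant of $\varphi(T)$. By (ii), $\kappa(\rho_0,T)/T$ has a finite limit which does not depend on $\rho_0$. Since $\kappa(\rho_*,T)=\frac12T^2\rho_*(D)+o(T^2)$, we must have $\rho_*(D)=0$. The functional $(\rho_0-\rho_*)\circ e^{s\mathcal G}$ decays exponentially, so that

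$$
\frac{\kappa(\rho_0,T)-\kappa(\rho_*,T)}T\to\rho_0\Big(\int_0^\infty e^{s\mathcal G}(D-3\sigma^2C)\,ds\Big).
$$

This limit vanishes for all $\rho_0$, so the integral is zero. Application of $\mathcal G$ to it shows that

$$
\Phi(C)=\sigma^2C\qquad\text{for every cost }C.\tag{8.4}
$$

Note that $\Phi$ and $\sigma^2$ themselves depend quadratically on $C$.

Fix an orthonormal basis $(e_a)$, and let $C$ be the centred version of $\sum_a\lambda_ae_ae_a^*$. The quantities $p_{ab}(\lambda):=e_a^*\Phi(e_be_b^*)e_a=\sum_i|e_b^*K_ie_a|^2$ are nonnegative quadratic polynomials in $\lambda\in\mathbb R^d$. Since $\Phi(I)=\sigma^2I$, the diagonal entries of (8.4) give

$$
\sum_bp_{ab}(\lambda)(\lambda_b-\lambda_a)=0 .
$$

On the open set where $\lambda_a$ is the unique largest coordinate, this forces $p_{ab}=0$ for all $b\ne a$. Being polynomials, these quantities vanish identically. Thus all $K_i$ are diagonal.

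The span of the $K_i$ is invariant under $\mathcal G$ and $\delta_k$. But if $Y$ is diagonal, then $[Y,L_k]$ has zero diagonal. Hence all $\delta_k$ annihilate this span. As the basis was arbitrary, this holds for every cost, which is incompatible with (a) and (b) of Lemma 8.1. Therefore, $\det\mathcal K\ne0$.

(i)⇒(iii). Let $\widehat\omega$ be any stationary operator on $\widehat{\mathcal H}$. By (8.3), its partial trace over $\mathbb C^{m+1}$ is stationary on $\mathcal H$. Since $\mathbb E|Y_t|_\circ^2\to0$ for all $Y$, this partial trace is supported on $\mathbb CI$. Hence $\widehat\omega$ is supported on $\mathbb CI\otimes\mathbb C^{m+1}$, where (8.2) reduces to $\widehat{\mathcal G}=-\frac12\Lambda$ and $\widehat\delta_k=-\mathsf s_k$.

Taking the trace of (7.5) against $\Lambda$ now shows that $\widehat\omega$ is supported on $I\otimes f_0$. This vector is annihilated by $\widehat{\mathcal G}$ and all $\widehat\delta_k$. By Lemma 8.1, applied to the extended system, $\det\widehat{\mathcal K}\ne0$. Corollary 5.2 gives (iii).

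(iv)⇒(i). Suppose $\det\mathcal K=0$, and take $Q$ and $C$ from Lemma 8.1. Consider the costs $\widehat C:=C\otimes I+\lambda I\otimes\Lambda$, with $\lambda\in\mathbb R$. The class of $\widehat C$ in $\widehat{\mathcal H}$ is $C\otimes f_0$. Hence neither the class of $\widehat\Gamma$ nor the operator $\widehat\omega$ in (7.6) depends on $\lambda$. By (8.2), the $f_0$-component of $\widehat\Gamma$ is $\Gamma$.

Since $\mathcal D(Q)=0$,

$$
\mathrm{Tr}(\omega Q)=\sum_k\langle\delta_k\Gamma,Q\delta_k\Gamma\rangle=2\,\mathrm{Re}\langle C,Q\Gamma\rangle .
$$

By (8.3), the same calculation applies to $Q\otimes I$. It gives $\mathrm{Tr}(\widehat\omega(Q\otimes I))=\mathrm{Tr}(\omega Q)>0$.

We claim that $\mathrm{Tr}(\widehat\omega(I\otimes\Lambda))>0$. Otherwise, the range of $\widehat\omega$ has the form $\mathcal R\otimes f_0$. Its invariance under $\widehat{\mathcal G}$ implies, by (8.2), that $\mathcal G\mathcal R\subset\mathcal R$ and $\delta_k\mathcal R=\{0\}$ for all $k$. Then $Q$ vanishes on $\mathcal R$, which contradicts the preceding inequality.

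Consequently, for large $\lambda$, stationarity of $\widehat\omega$ gives

$$
\sum_\alpha\widehat\gamma_\alpha\widehat v_\alpha=\mathrm{Tr}(\widehat\omega\widehat V)=\mathrm{Tr}(\widehat\omega\widehat C)>0 .
$$

Some eigenvalue $\widehat v_\alpha>0$ thus has positive weight. By Theorem 7.2, $T\,\mathbf P(\varphi(T)\ge xT)$ has a positive limit for $0<x<\widehat v_\alpha$, so (iv) fails. ∎

The theorem applies, for instance, to every ergodic system with Hermitian coupling operators, including the driven dephasing qubit. Within this class, heavy tails of the extended system occur without any tuning of the parameters $H$ and $L_k$.

## 9 Conclusion

For exponentially ergodic finite-level systems with vacuum inputs, the long-term relation between the TOE and QEF criteria depends on mean square stability of the classical equation (4.1) modulo scalars. When it holds, the two rates agree to second order, and the QEF rate for small risk-sensitivity parameters is computed from finite matrices. The tails of time-averaged costs are then exponentially small. When it fails, some cost of the system with a passive absorber has tails of exact order $1/T$, and the two criteria differ at first order for that cost.

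For general systems with $\det\mathcal K\ne0$, we have proved the existence of the QEF rate only for $|\theta|<\theta_0$, and exact large deviation asymptotics only in the corresponding range. Larger values of $\theta$, and optimisation over unrestricted feedback controllers, are not covered.
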